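# Random slopes and the fastest rates of estimation and model selection in semivarying coefficient models for cluster data

Claude

*Autonomous unpublished manuscript*

**Abstract** In the cluster model of Sun, Li and Zhang (2012), constant coefficients are estimated at rate $n^{-1/2}$ and twice differentiable ones at rate $n^{-2/5}$. We determine how much a favourable error distribution can improve such rates. We assume bounded cluster sizes, bounded covariates, and bounded densities for the time variable and for the $p$ covariates that carry random slopes. Three problems are considered: estimating a model with constant coefficients, estimating a functional coefficient at a point, and testing that all coefficients are constant. Over a class containing all error and random effect densities that lie between two multiples of a normal density, the best exponents are $(1,2/3,3/4)$ for $p=1$, $(1/2,2/5,9/20)$ for $p=2$, and $(1/2,2/5,4/9)$ for $p\ge3$. We also find the best exponents for densities in $L^r$, $1<r\le2$, with $\kappa\ge4$ moments. The lower bounds hold for each distribution, even when it is known. In each class, one known distribution attains all three exponents under an independent uniform design with cluster sizes exceeding $p$.

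**Keywords** Cluster data · Fisher information · Lower bounds · Nonregular models · Random slopes · Varying-coefficient models

## 1 Introduction

Rates of convergence for cluster data are usually derived from a few moments of the errors. Whether these rates can be improved depends on the whole error distribution. We study this question in the model of Sun et al. (2012), which builds on Sun et al. (2007) and Zhang et al. (2009):

$$
y_{ij}=X_{ij}^{T}\mathbf a_i(U_{ij})+Z_i^{T}\boldsymbol\beta(U_{ij})+\epsilon_{ij},\qquad \mathbf a_i(u)=\mathbf A(u)Z_i+e_i,
$$

for $j=1,\dots,n_i$ and $i=1,\dots,m$. Here $X_{ij}\in\mathbb R^p$ holds the individual-level variables, $Z_i$ the cluster-level variables, and $U_{ij}\in[0,1]$ is time. Each entry of $\mathbf A$ and $\boldsymbol\beta$ may be constant or functional. Stacking these entries in a vector $\alpha$, and putting $R_{ij}=(Z_i^T\otimes X_{ij}^T,Z_i^T)^T$, gives

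$$
y_{ij}=R_{ij}^{T}\alpha(U_{ij})+X_{ij}^{T}e_i+\epsilon_{ij}. \tag{1}
$$

The errors $\epsilon_{ij}$ and random effects $e_i$ are independent of the covariates. We denote their densities by $f$ and $g$, and write $n=\sum_i n_i$.

Fix $s\ge1$. Let $\mathcal H$ be the set of $\alpha$ whose components have Hölder norm of order $s$ at most a given positive constant, and let $\mathcal H_0$ be its constant members. The setting of Sun et al. (2012) corresponds to $s=2$. We consider three problems.

1. Estimate $\alpha\in\mathcal H_0$ with error $O_P(n^{-\nu})$, uniformly.
2. Estimate $\alpha(u_0)$, for fixed $u_0\in(0,1)$, with error $O_P(n^{-\nu})$, uniformly over $\mathcal H$.
3. Test $\mathcal H_0$ against $\{\alpha\in\mathcal H:\inf_{b\in\mathcal H_0}\|\alpha-b\|_2\ge n^{-\nu}\}$, with both error probabilities tending to zero uniformly.

The third problem is a local version of the choice between constant and functional coefficients, which Sun et al. (2012) study for fixed alternatives. Let $\nu_1,\nu_2,\nu_3$ be the suprema of the attainable exponents. Procedures may depend on $f$, $g$ and the covariate distribution.

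We find the largest values of these exponents over two classes of pairs $(f,g)$. Neither class imposes smoothness.

*Densities without gaps.* Let $Q_a=a+[0,1)^p$. The class $\mathcal N$ consists of the pairs for which $f$ is locally bounded away from zero and, for every $K\ge1$,

$$
\sum_{a\in\mathbb Z}\frac{\int_a^{a+1}f^2}{\inf_{|t-a|\le K}f(t)}<\infty,\qquad \sum_{a\in\mathbb Z^p}\frac{\int_{Q_a}g^2}{\int_{Q_a}g}<\infty, \tag{2}
$$

with $0/0=0$. For example, $f$ may be any density between two positive multiples of a normal or Laplace density, and $g$ any density bounded by a multiple of a normal one. For this class we put $\gamma=p$.

*Integrable densities.* For $1<r\le2$ and $4\le\kappa<\infty$, the class $\mathcal L(r,\kappa)$ consists of the pairs with $f,g\in L^r$ and finite moments of order $\kappa$. For this class we define $\gamma$ by

$$
\frac1\gamma=\frac{r}{p(r-1)}+\frac1\kappa. \tag{3}
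$$

For independent observations, it is well known that irregular errors give faster rates. See Ibragimov and Has'minskii (1981), Hall and Van Keilegom (2009), Jirak et al. (2014) and, for recent algorithms, Compton and Schramm (2026). Reiß and Wahl (2019) obtained the testing exponent $(4s+1)/(4s+4)$ in a boundary model; it reappears below for $p=1$. In these works the rate is read from a given error distribution. For cluster data, Cheng et al. (2016) study efficiency at the root-$n$ rate. Our concern is a limit that the random slopes impose on every distribution in a class.

Two earlier ideas enter the proofs. First, random projections gain Sobolev regularity (Kaufman 1968; Peres and Schlag 2000), which is also why random coefficient densities are hard to estimate (Hoderlein et al. 2010). Second, a sufficiently smooth nonnegative function has a regular square root, and hence finite Fisher information (Lions and Villani 1995; Bobkov et al. 2014; Bobkov 2022). The testing problem needs more than finite information, and we prove a finite difference inequality for this purpose. The reductions to two points and to mixtures are standard (Ingster and Suslina 2003; Tsybakov 2009).

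## 2 Estimation procedure

This section and the next construct the procedures that attain the bounds. They use the design in condition (3) of the Appendix, which includes the simulation design of Sun et al. (2012). We write $y_i,X_i,R_i,U_i$ for observation $p+1$ of cluster $i$. We let $\bar R$ be a bound on $|R_{ij}|$, and put $\Lambda=\log n$.

### 2.1 Estimators valid for all distributions

Put $Y_i=(ER_iR_i^T)^{-1}R_iy_i$, so that $E(Y_i\mid U_i)=\alpha(U_i)$. Let $\Pi_B$, with kernel $K_B$, be the orthogonal projection onto piecewise polynomials of degree less than $s$ on $B$ equal intervals. Constant coefficients are estimated by $\bar Y=m^{-1}\sum_iY_i$, and functional ones by

$$
\tilde\alpha(u)=m^{-1}\sum_iK_B(u,U_i)Y_i,\qquad B\asymp n^{1/(2s+1)}.
$$

### 2.2 Two irregular distributions

**Example 1** Let

$$
f(t)\propto e^{-t^2/2}\Big\{1+\tfrac12\sum_{l\ge1}l^{-2}\cos(2^lt)\Big\},\qquad g=f^{\otimes p}.
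$$

The factor in braces is bounded away from zero and infinity, so $(f,g)\in\mathcal N$. Put $y_i^*=y_i$. For $l\ge1$, put $t_l=2^l$, and let $E_{il}$ be the event that every coordinate of $X_i$ is within $2^{-l}$ of $1/2$ or $-1/2$.

**Example 2** Put $N_l=(l+3)^2$, $\lambda_0=1$ and $\lambda_l=N_1\cdots N_l$. Let the digits $D_l$ be independent and uniform on $\{1,\dots,N_l-1\}$, and set

$$
\epsilon^0=\sum_{l\ge1}D_l/\lambda_l,\qquad \epsilon=\epsilon^0-E\epsilon^0.
$$

Then $\epsilon$ is uniform on a compact set $\mathcal C$ of measure $\prod_l(1-1/N_l)>0$.

For $a\in\mathbb Z^p$, write $\langle a\rangle=2+|a|$ and $\ell(a)=\langle a\rangle^{-\kappa/\gamma}$, with $\gamma$ as in (3). Let

$$
e_i=HV_i+\ell(V_i)W_i,\qquad P(V_i=a)\propto\langle a\rangle^{-p-\kappa}\log^{-2}\langle a\rangle,
$$

where $W_i$ is uniform on $[-1,1]^p$ and independent of $V_i$, and $H$ is a large constant. The moment of order $\kappa$ is finite. By (3),

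$$
\int g^r\le C\sum_a\langle a\rangle^{-p}\log^{-2r}\langle a\rangle<\infty .
$$

Thus $(f,g)\in\mathcal L(r,\kappa)$. Summing the tail of $V_i$ gives, for $x>0$ in a bounded range,

$$
P\{\ell(V_i)\le x\}\ge c\,x^\gamma\log^{-2}(2+1/x). \tag{4}
$$

Let $\mathcal D_i$ be the event that the matrix $(X_{i1},\dots,X_{ip})^T$ has smallest singular value at least $c_0$. Choose $c_0>0$ so that $P(\mathcal D_i)\ge1/2$. On this event, the inverse matrix applied to $(y_{i1},\dots,y_{ip})^T$ equals $HV_i$ up to an error bounded independently of $H$ and of $\alpha\in\mathcal H$. We take $H$ so large that rounding recovers $V_i$. Put $y_i^*=y_i-HX_i^TV_i$ and, for $l\ge1$,

$$
t_l=2\pi\lambda_{l-1},\qquad E_{il}=\mathcal D_i\cap\{\ell(V_i)\le1/t_l\}.
$$

### 2.3 Estimation under the irregular distributions

Let $\varphi_{il}$ be the characteristic function at $t_l$ of $y_i^*-R_i^T\alpha(U_i)$, conditional on $X_i$ and, in Example 2, on $V_i$. It does not depend on $\alpha$. On $E_{il}$, define

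$$
\zeta_{il}=e^{\mathrm it_ly_i^*}/\varphi_{il}.
$$

We add a level $l=0$. Here $t_0$ is a small constant, $E_{i0}$ is the sure event, and $\zeta_{i0}=e^{\mathrm it_0y_i}/\{\hat f(t_0)\hat g(t_0X_i)\}$, where $\hat f,\hat g$ are the characteristic functions.

For an interval $I$ of length $h$ and a vector function $b$ on $I$, put

$$
T_l(b,I)=\frac1{mhP(E_{1l})}\sum_{i}1\{E_{il},\,U_i\in I\}\Big[1-\operatorname{Re}\big\{\zeta_{il}e^{-\mathrm it_lR_i^Tb(U_i)}\big\}\Big].
$$

For Problem 1, take $h=1$ and let $b$ range over $\mathcal H_0$. For Problem 2, partition $[0,1]$ into equal intervals of length $h\asymp n^{-1/(s\gamma+1)}$. On each interval, let $b$ range over the polynomials of degree less than $s$ that are bounded by a fixed constant, large enough to admit the Taylor polynomials of $\mathcal H$.

Let $l^*$ be the largest $l$ with $t_l\le(nh)^{1/\gamma}\Lambda^{-A}$, where $A$ is a large constant. On each interval, the estimator $\hat\alpha$ minimises $\max_{l\le l^*}T_l(b,I)$.

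## 3 Model selection

We use three tests of $\mathcal H_0$.

(a) *Quadratic test, for any distribution.* With $B\asymp n^{2/(4s+1)}$, reject when

$$
\frac1{m(m-1)}\sum_{i\ne i'}Y_i^TY_{i'}\{K_B(U_i,U_{i'})-1\}>\Lambda B^{1/2}/n.
$$

(b) *Frequency test, for Example 1.* Take $h$ and $\hat\alpha$ as for Problem 2. Put $\eta=h^s\Lambda^{A+3}$, and let $l$ be the largest index with $2\eta\bar Rt_l\le1$. Accept if and only if some $b\in\mathcal H_0$ satisfies

$$
\|\hat\alpha-b\|_\infty\le\eta\quad\text{and}\quad T_l(b,[0,1])\le\Lambda^Ah^{1/2}.
$$

(c) *Gap test, for Example 2.* Put $G_i(b)=\operatorname{dist}(y_i^*-R_i^Tb,\mathcal C)-p\,\ell(V_i)$. Accept if and only if some $b\in\mathcal H_0$ has $G_i(b)\le0$ in every cluster where $\mathcal D_i$ occurs.

## 4 Asymptotic properties

For a cluster of size $k$ with design matrix $\mathbf x=(X_1,\dots,X_k)^T$, the noise vector has density

$$
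F_{\mathbf x}(y)=\int g(e)\prod_{j=1}^kf(y_j-X_j^Te)\,de. \tag{5}
$$

Put $\psi_{\mathbf x}=F_{\mathbf x}^{1/2}$ and $I_\beta(\mathbf x)=\int|\xi|^\beta|\hat\psi_{\mathbf x}(\xi)|^2d\xi$, where $\hat\psi_{\mathbf x}$ is the Fourier transform. Up to a constant, $I_2$ is the trace of the Fisher information for the mean vector of the cluster.

**Theorem 1** *Under conditions (1) and (2) in the Appendix, let $(f,g)$ belong to $\mathcal N$ or $\mathcal L(r,\kappa)$. Then $\sup_iEI_\beta(\mathbf x_i)<\infty$ for $0<\beta<\min(\gamma,3)$. If $(f,g)\in\mathcal N$ and $p=2$, this also holds for $\beta=2$.*

In $\mathcal N$, therefore, two random slopes make the Fisher information finite, although $f$ and $g$ may be nowhere continuous.

**Theorem 2** *(i) Under conditions (1) and (2), for every $(f,g)\in\mathcal N$, the exponents are at most the following values.*

| | $\nu_1$ | $\nu_2$ | $\nu_3$ |
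|---|---|---|---|
| $p=1$ | $1$ | $s/(s+1)$ | $(4s+1)/(4s+4)$ |
| $p=2$ | $1/2$ | $s/(2s+1)$ | $(4s+1)/(8s+4)$ |
| $p\ge3$ | $1/2$ | $s/(2s+1)$ | $2s/(4s+1)$ |

*(ii) Under conditions (1) and (3), Example 1 gives equality in every entry.*

**Theorem 3** *Define $\gamma$ by (3), and put $\bar\gamma=\min(\gamma,2)$.*

*(i) Under conditions (1) and (2), every $(f,g)\in\mathcal L(r,\kappa)$ satisfies*

$$
\nu_1\le\frac1{\bar\gamma},\qquad \nu_2\le\frac s{s\bar\gamma+1},\qquad
\nu_3\le\begin{cases}(2s+1)/(2s\gamma+2),&\gamma\le2,\\ 1/\gamma,&2\le\gamma\le2+1/(2s),\\ 2s/(4s+1),&\gamma\ge2+1/(2s).\end{cases}
$$

*(ii) Under conditions (1) and (3), Example 2 gives equality in all three bounds.*

In both examples, the rates are attained within powers of $\log n$. The next result shows that the threshold for beating root-$n$ is unchanged when some coefficients are unknown functions.

**Theorem 4** *Under conditions (1) and (3), consider Example 1 with $p=1$, or Example 2 with $\gamma<2$. For some $c>0$, the vector $\int_0^1\alpha$ can be estimated with error $O_P(n^{-1/2-c})$, uniformly over $\mathcal H$. In particular, this rate applies to every constant coefficient.*

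**Remark 1** Take $s=2$. Under conditions (1) and (2), with $p\ge2$, no pair in $\mathcal N$ improves the rates in Theorems 1 and 2 of Sun et al. (2012). Testing has a higher threshold: at $p=2$ its exponent can still rise from $4/9$ to $9/20$. If one assumes only fourth moments and square integrable densities, then $\gamma=4p/(p+8)$. The estimation exponents are then unimprovable exactly when $p\ge8$, and the testing exponent exactly when $p\ge11$.

**Remark 2** Continuity of $X$ is essential. Modify condition (3) so that $X_{ij}$ is uniform on $\{0,1\}^p$, and use Example 1 with every $E_{il}$ the sure event. The proof of Lemma 6 then works for every $\gamma>0$, giving $\nu_1=\infty$ and $\nu_2\ge s$.

**Remark 3** The lower bounds perturb one coefficient, and remain valid when any fixed function is added to $\alpha$. They therefore apply in the presence of other functional coefficients. The equalities for $\nu_1$ and $\nu_3$ concern $\mathcal H_0$. We do not determine the exact irregular exponents with unknown functional nuisance coefficients, and we do not study adaptation to $(f,g)$.

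## Appendix

### Conditions

(1) The clusters are independent and their sizes are bounded. The $e_i$ and $\epsilon_{ij}$ are mutually independent and independent of the covariates. They have mean zero, finite variances, and fixed densities $g$ and $f$.

(2) The $X_{ij}$ and $Z_i$ are uniformly bounded. The $U_{ij}$ are i.i.d. with a bounded density on $[0,1]$. Given $Z_i,U_{i1},\dots,U_{in_i}$, the matrix $\mathbf x_i=(X_{i1},\dots,X_{in_i})^T$ has a Lebesgue density bounded by a fixed constant.

(3) The $X_{ij}$ are uniform on $[-1,1]^p$ and the $U_{ij}$ are uniform on $[0,1]$. The $Z_i$ are i.i.d. and bounded, with $EZ_iZ_i^T$ positive definite. All these variables are independent, and $n_i\ge p+1$.

Condition (3) implies condition (2).

### Proofs

Positive constants $c,C$ may change from line to line, and do not depend on $n$ or $\alpha$. Write $\Delta_vF(y)=F(y+v)-F(y)$.

There are finitely many cluster sizes, so we may treat one size $k$ at a time. Let $\mathcal X$ be a bounded box containing the possible design matrices. By condition (2), for every function $G\ge0$,

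$$
E\{G(\mathbf x_i)\mid Z_i,U_{i1},\dots,U_{ik}\}\le C\int_{\mathcal X}G(\mathbf x)\,d\mathbf x. \tag{6}
$$

**Lemma 1** *There are absolute constants $C,C'$ such that, for every nonnegative $F\in L^1(\mathbb R^k)$ and every $v$,*

$$
\|\Delta_v^2\sqrt F\|_2^2\le C\int\frac{\{\Delta_v^2F(y)\}^2}{F(y)+F(y+v)+F(y+2v)}\,dy\le C'\|\Delta_v^3F\|_1.
$$

*Proof* It suffices to prove the corresponding inequalities for a nonnegative summable sequence $(a_j)_{j\in\mathbb Z}$. We then take $a_j=F(y+jv)$ and integrate over $0\le y^Tv<|v|^2$. Put

$$
d_j=a_{j+1}-a_j,\quad b_j=d_j-d_{j-1},\quad s_j=a_j+a_{j+1},\quad\sigma_j=a_{j-1}+a_j+a_{j+1},
$$

and $c_j=\sqrt{a_{j-1}}-2\sqrt{a_j}+\sqrt{a_{j+1}}$.

*First inequality.* Let $\Phi_j=d_j^3/s_j^2$, so that $|\Phi_j|\le s_j\to0$ as $|j|\to\infty$. By telescoping, it is enough to show

$$
c_j^2\le C_1(\Phi_{j-1}-\Phi_j)+C_2b_j^2/\sigma_j. \tag{7}
$$

By homogeneity, take $\sigma_j=1$. Suppose first that $|b_j|\le1/10$. Then $a_j\ge0.3$, both $s_{j-1}$ and $s_j$ lie in $[0.3,1]$, and their sum is at least one. Hence

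$$
\begin{aligned}
\Phi_{j-1}-\Phi_j&=\frac{(d_j-b_j)^3-d_j^3}{s_{j-1}^2}+\frac{d_j^3(2d_j-b_j)(s_{j-1}+s_j)}{s_{j-1}^2s_j^2}\\
&\ge2d_j^4-C(|b_j|d_j^2+b_j^2)\ge d_j^4-Cb_j^2.
\end{aligned}
$$

The identity

$$
2\sqrt{a_j}\,c_j=b_j-(\sqrt{a_{j+1}}-\sqrt{a_j})^2-(\sqrt{a_{j-1}}-\sqrt{a_j})^2
$$

gives $c_j^2\le C(b_j^2+d_j^4)$, and (7) follows. If $|b_j|>1/10$, then $c_j$, $\Phi_{j-1}$ and $\Phi_j$ are bounded, so (7) holds after enlarging $C_2$.

*Second inequality.* Fix $\lambda\in2^{\mathbb Z}$. Consider a maximal run $[j_1,j_2]$ on which $b_j>\lambda/2$, containing an index with $b_j>\lambda$. Let $j_0$ minimise $a_j$ on the run. Convexity gives $a_j\ge\lambda t(t-1)/4$, where $t=|j-j_0|$. Since also $\sigma_j\ge|b_j|/2$, we have $\sigma_j\ge c\lambda(1+t^2)$. Thus the indices of the run with $\lambda<b_j\le2\lambda$ contribute at most $C\lambda$ to $\sum_jb_j^2/\sigma_j$.

On a run with $b_j<-\lambda/2$, concavity and nonnegativity give $a_j\ge\lambda(j-j_1+1)(j_2+1-j)/4$. So the indices with $\lambda<-b_j\le2\lambda$ again contribute at most $C\lambda$.

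Each contributing run accounts for at least $\lambda$ of the total variation of $(b_j)$ clipped to $[\lambda/2,\lambda]$, or to $[-\lambda,-\lambda/2]$. Summed over $\lambda$ and both signs, these clipped variations are at most $\sum_j|b_{j+1}-b_j|$. □

The next lemma is Kaufman's projection computation in our setting.

**Lemma 2** *Let $g_0\in L^2(\mathbb R^p)$ be supported in a unit cube, and $f_1,\dots,f_k\in L^2(\mathbb R)$ in unit intervals. Define $F^0_{\mathbf x}$ by (5) with these factors. There is a function $\mathcal E\ge0$ such that, for each fixed $J\ge1$ and all $v$,*

$$
\|\Delta_v^JF^0_{\mathbf x}\|_2^2\le C|v|^{\min(p,2J)}\mathcal E(\mathbf x),\qquad \int_{\mathcal X}\mathcal E\le C\|g_0\|_2^2\prod_j\|f_j\|_2^2.
$$

*Proof* Take $\mathcal E(\mathbf x)=\int(1+|\xi|)^p|\hat F^0_{\mathbf x}(\xi)|^2d\xi$. The first bound follows from Plancherel's identity. For the second, note that

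$$
\hat F^0_{\mathbf x}(\xi)=\hat g_0\Big(\sum_j\xi_jX_j\Big)\prod_j\hat f_j(\xi_j).
$$

If $|\xi|\ge1$, choose $j$ with $|\xi_j|\ge|\xi|/\sqrt k$ and integrate first over $X_j$. This gives

$$
\int_{\mathcal X}|\hat g_0(\mathbf x^T\xi)|^2d\mathbf x\le C|\xi|^{-p}\|g_0\|_2^2.
$$

If $|\xi|<1$, use $|\hat g_0|\le\|g_0\|_2$. Now integrate over $\xi$. □

**Lemma 3** *If $(f,g)\in\mathcal N$, there is a function $\mathcal E^*$, integrable on $\mathcal X$, such that for $J=1,2$ and $|v|\le1$,*

$$
\int(\Delta_v^JF_{\mathbf x})^2/F_{\mathbf x}\le|v|^{\min(p,2J)}\mathcal E^*(\mathbf x).
$$

*Proof* For $\mathbf a=(a_0,\dots,a_k)\in\mathbb Z^p\times\mathbb Z^k$, let $F_{\mathbf a}$ be (5) with $g$ restricted to $Q_{a_0}$ and the $j$th factor $f$ restricted to $[a_j,a_j+1)$. Then $F_{\mathbf x}=\sum_{\mathbf a}F_{\mathbf a}$. For a fixed $K_1$, the function $\Delta_v^JF_{\mathbf a}$ vanishes outside

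$$
O_{\mathbf a}=\{y:\ |y_j-a_j-X_j^Ta_0|\le K_1\text{ for all }j\}.
$$

Choose $K$ so that $y\in O_{\mathbf a}$ and $e\in Q_{a_0}$ imply $|y_j-X_j^Te-a_j|\le K$. Put

$$
m_a=\inf_{|t-a|\le K}f(t),\qquad \mu_{\mathbf a}=\Big(\int_{Q_{a_0}}g\Big)\prod_{j=1}^km_{a_j}.
$$

Since $\sum_am_a1\{|t-a|\le K\}\le(2K+1)f(t)$, we have $\sum_{\mathbf a}\mu_{\mathbf a}1_{O_{\mathbf a}}\le CF_{\mathbf x}$. The Cauchy–Schwarz inequality now gives

$$
(\Delta_v^JF_{\mathbf x})^2\le CF_{\mathbf x}\sum_{\mathbf a}(\Delta_v^JF_{\mathbf a})^2/\mu_{\mathbf a}.
$$

Let $\mathcal E_{\mathbf a}$ be the function supplied by Lemma 2 for $F_{\mathbf a}$. We may take $\mathcal E^*=C\sum_{\mathbf a}\mathcal E_{\mathbf a}/\mu_{\mathbf a}$, which is integrable by (2). □

From now on, fix a nonzero smooth function $\phi$, compactly supported in $(0,1)$, with $\int\phi=0$. Put $\phi_w(u)=\phi(Bu-w+1)$ for $w=1,\dots,B$. All perturbations below are made in the first component of $\alpha=0$, and $E_0$ denotes expectation at $\alpha=0$.

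**Lemma 4** *Under conditions (1) and (2), suppose that $\int_{\mathcal X}I_\beta<\infty$ for each cluster size, where $2<\beta<3$. Then $\nu_3\le\max\{1/\beta,\ 2s/(4s+1)\}$.*

*Proof* Use the perturbation $\delta\sum_w\omega_w\phi_w$, with independent random signs $\omega_w$ and $B=\lfloor c_1\delta^{-1/s}\rfloor$. For a small fixed $c_1$, it belongs to $\mathcal H$. Its distance from $\mathcal H_0$ is $\delta\|\phi\|_2$. It shifts the response vector of a cluster by a vector $v$ that is linear in $\omega$, with $|v|\le C\delta$.

*Moments of the score.* Fix the covariates and drop $\mathbf x$ from the notation. Let $S=-2\nabla\psi/\psi$ on $\{\psi>0\}$, and recall that $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. Under $F$, we have $ES=0$ and $E|S|^2\le C(1+I_\beta)$. Since $|e^{\mathrm it}-1-\mathrm it|\le C|t|^{\beta/2}$, Plancherel's identity gives, for all $v$,

$$
\|\psi(\cdot-v)-(1+v^TS/2)\psi\|_2^2\le C|v|^\beta I_\beta. \tag{8}
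$$

Apply (8) to $\pm4/x$ times the $j$th unit vector, where $x>0$. Wherever $|S_j|>x$, one of the two signs makes $1+v^TS/2\le-|S_j|/x$, while $\psi(\cdot-v)\ge0$. Therefore

$$
E(S_j^2;|S_j|>x)\le Cx^{2-\beta}I_\beta,
$$

and consequently

$$
E(S_j^4;|S_j|\le x)\le\int_0^x2z\,E(S_j^2;|S_j|>z)\,dz\le Cx^{4-\beta}I_\beta.
$$

*Linearisation.* Let $\tilde S_j$ be $S_j1\{|S_j|\le c_2/\delta\}$ minus its mean under $F$. Choose $c_2$ so that $|v^T\tilde S|\le1/2$ for all our shifts. Then $\tilde F=(1+v^T\tilde S)F$ is a density. The preceding bounds, with $|\sqrt{1+z}-1-z/2|\le z^2$, yield

$$
\|\tilde F^{1/2}-\psi(\cdot-v)\|_2^2\le C\delta^\beta I_\beta.
$$

Replacing each shifted density by $\tilde F$ thus changes the law of the sample by at most $C(n\delta^\beta)^{1/2}$ in total variation, for every $\omega$.

*The mixture.* Let $\tilde L_\omega$ be the likelihood ratio of the modified sample. By linearity of $v$,

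$$
E_0\tilde L_\omega\tilde L_{\omega'}=\prod_i(1+\omega^TM_i\omega')\le\exp(\omega^TM\omega'),
$$

where the $M_i$ are covariance matrices and $M=\sum_iM_i$. By (6) and the bounded density of $U_{ij}$, we have $z^TMz\le Cn\delta^2|z|^2/B$ for all $z\in\mathbb R^B$. Averaging over independent $\omega,\omega'$ shows that the chi-square divergence of the mixture satisfies

$$
1+\chi^2\le E\exp(|M\omega|^2/2)\le\exp(Cn^2\delta^4/B).
$$

Take $\delta=c\min\{n^{-1/\beta},n^{-2s/(4s+1)}\}$ with $c$ small. The original mixture is then within $1/2$ of the null in total variation, so no test is uniformly consistent. □

**Lemma 5** *Under conditions (1) and (3), $\nu_1\ge1/2$, $\nu_2\ge s/(2s+1)$ and $\nu_3\ge2s/(4s+1)$. Moreover, $E\|\tilde\alpha-\alpha\|_2^2\le Cn^{-2/3}$.*

*Proof* The conditional second moment of $Y_i$ given $U_i$ is bounded. So $\bar Y$ has variance $O(1/n)$, and $\tilde\alpha(u)$ has bias $O(B^{-s})$ and variance $O(B/n)$, uniformly in $u$.

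The statistic in test (a) has mean $\vartheta=\|\Pi_B\alpha-\int\alpha\|_2^2$. By the Hoeffding decomposition, its variance is at most $C(B/n^2+\vartheta/n)$. Under the null, $\vartheta=0$. In general, $\vartheta^{1/2}\ge\|\alpha-\int\alpha\|_2-CB^{-s}$. Chebyshev's inequality gives uniform consistency at separation $\Lambda n^{-2s/(4s+1)}$. □

**Lemma 6** *Under conditions (1) and (3), in either example and for $A$ large, the estimators of Sect. 2.3 satisfy*

$$
\|\hat\alpha-\alpha\|_\infty\le C(nh)^{-1/\gamma}\Lambda^{A+2}
$$

*with probability tending to one, uniformly over $\mathcal H_0$ and $\mathcal H$ respectively. Hence $\nu_1\ge1/\gamma$ and $\nu_2\ge s/(s\gamma+1)$.*

*Proof* Both examples satisfy $2\le t_{l+1}/t_l\le C(l+1)^2$, and $U_i$ is independent of $(R_i,E_{il})$. We first check that

$$
P(E_{il})\ge\frac{c\,t_l^{-\gamma}}{(l+1)^C},\qquad E(R_iR_i^T\mid E_{il})\ge c\,\mathrm{Id},\qquad|\zeta_{il}|\le C(l+1)^C\ \text{ on }E_{il}. \tag{9}
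$$

For $l=0$, this holds when $t_0$ is small. Let $l\ge1$.

In Example 1, $P(E_{il})=2^{p(1-l)}$. Given $E_{il}$, the coordinates of $X_i$ are independent and symmetric, with second moments at least $1/4$. The function $\hat f$ is a positive combination of Gaussian functions centred at $0$ and $\pm2^j$, with weights of order $j^{-2}$. So $\varphi_{il}=\hat f(2^l)\hat g(2^lX_i)\ge cl^{-2p-2}$ on $E_{il}$.

In Example 2, the probability bound follows from (4), and $E_{il}$ is independent of $R_i$. Modulo one, $\lambda_{l-1}\epsilon^0$ is $D_l/N_l$ plus an independent remainder in $[0,1/N_l]$. Since $Ee^{2\pi\mathrm iD_l/N_l}=-1/(N_l-1)$, we get $|\hat f(t_l)|\ge\cos(\pi/8)/N_l$. The factor that $W_i$ contributes to $\varphi_{il}$ is at least $(\sin1)^p$ on $E_{il}$. This proves (9).

By construction, the mean of $T_l(b,I)$ is

$$
\bar T_l(b,I)=E\big[1-\cos\{t_lR_i^T(\alpha-b)(U_i)\}\,\big|\,E_{il},\,U_i\in I\big].
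$$

Apply Bernstein's inequality on a net of the candidates $b$, with mesh a sufficiently large negative power of $n$. By (9), with probability tending to one,

$$
|T_l(b,I)-\bar T_l(b,I)|\le\Lambda^{C}\{t_l^\gamma/(nh)\}^{1/2} \tag{10}
$$

simultaneously for all candidates, all intervals of the partition, and all $l$ with $t_l^\gamma\le nh$. Here $C$ does not depend on $A$.

Put $\delta=(nh)^{-1/\gamma}$. On each $I$, some candidate $b_0$ is within $C\delta$ of $\alpha$. For $l\le l^*$, it has $\bar T_l(b_0,I)\le C\Lambda^{-2A}$. For $A$ large, the definition of $\hat\alpha$ and (10) therefore give

$$
\max_{l\le l^*}\bar T_l(\hat\alpha,I)\le\Lambda^{-5}. \tag{11}
$$

Let $d=\sup_I|\hat\alpha-\alpha|$. We take $t_0$ small enough that $t_0\bar Rd\le1$ always holds. Suppose $t_{l^*}\bar Rd>1$, and let $l$ be the largest index with $t_l\bar Rd\le1$. Then $t_ld\ge c\Lambda^{-2}$ and $d\ge c\delta\Lambda^A$. Equivalence of norms for the polynomial $\hat\alpha-b_0$ gives $h^{-1}\int_I|\hat\alpha-\alpha|^2\ge cd^2$.

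Since $1-\cos x\ge x^2/3$ for $|x|\le1$, (9) implies $\bar T_l(\hat\alpha,I)\ge c\Lambda^{-4}$. This contradicts (11). Hence $d\le1/(\bar Rt_{l^*})\le C\delta\Lambda^{A+2}$. □

**Proof of Theorem 1** We prove that $\int_{\mathcal X}I_\beta<\infty$, which suffices by (6). For $0<\beta<4$, Plancherel's identity gives

$$
I_\beta(\mathbf x)=c\int|v|^{-k-\beta}\|\Delta_v^2\psi_{\mathbf x}\|_2^2\,dv.
$$

For the first assertion, it is therefore enough to show, for each $0<\beta'<\min(\gamma,3)$, that

$$
\int_{\mathcal X}\|\Delta_v^2\psi_{\mathbf x}\|_2^2\,d\mathbf x\le C|v|^{\beta'},\qquad|v|\le1. \tag{12}
$$

For $\mathcal N$, this follows from Lemma 1 and Lemma 3 with $J=2$. If $p=2$, Lemma 3 with $J=1$ also gives $\|\Delta_v\psi_{\mathbf x}\|_2^2\le|v|^2\mathcal E^*(\mathbf x)$. Letting $v\to0$ along the coordinate axes yields $I_2\le C\mathcal E^*$, which is the second assertion.

Now let $(f,g)\in\mathcal L(r,\kappa)$, and put $t=\beta'/p<1/2$. Write $g=\sum_{a,l}g_{a,l}$. For $l\ge1$, $g_{a,l}$ is the restriction of $g$ to $Q_a\cap\{2^{l-1}<g\le2^l\}$. For $l=0$, it is the restriction to $Q_a\cap\{g\le1\}$. Put

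$$
w_{a,l}=\|g_{a,l}\|_1,\qquad\tau_{a,l}=\langle a\rangle^\kappa+2^{l(r-1)}.
$$

By assumption, $\sum w_{a,l}\tau_{a,l}<\infty$. Since $\|g_{a,l}\|_2^2\le2^lw_{a,l}$, Hölder's inequality gives

$$
\mathcal S(g):=\sum_{a,l}\|g_{a,l}\|_1^{1-2t}\|g_{a,l}\|_2^{2t}\le\Big(\sum_{a,l} w_{a,l}\tau_{a,l}\Big)^{1-t}\Big(\sum_{a,l}2^l\tau_{a,l}^{\,1-1/t}\Big)^t.
$$

The last sum is finite, because (3) implies $1/t-1>1/(r-1)+p/\kappa$. The same argument in dimension one gives $\mathcal S(f)<\infty$.

Let $\|\cdot\|_*$ be the norm of $L^1(\mathcal X\times\mathbb R^k)$, and fix an integer $J\ge\max(3,p/2)$. Expand (5) into pieces $F^0$, with factors $g_0,f_1,\dots,f_k$ taken from these decompositions. For each $\mathbf x$, the support of $\Delta_v^JF^0_{\mathbf x}$ has bounded volume. Lemma 2, the Cauchy–Schwarz inequality and the trivial $L^1$ bound give

$$
\|\Delta_v^JF^0\|_*\le C\min\Big\{\|g_0\|_1\prod_j\|f_j\|_1,\ \ |v|^{p/2}\|g_0\|_2\prod_j\|f_j\|_2\Big\}.
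$$

Take the geometric mean with weights $1-2t$ and $2t$, and sum over the pieces. For all $v$, we obtain

$$
\|\Delta_v^JF\|_*\le C\mathcal S(g)\mathcal S(f)^k|v|^{\beta'}.
$$

We lower the order by Marchaud's argument. Suppose this bound holds for order $j+1$, where $j\ge3$. The identity $\Delta_{2v}^j=(2+\Delta_v)^j\Delta_v^j$ gives

$$
\|\Delta_v^jF\|_*\le2^{-j}\|\Delta_{2v}^jF\|_*+C|v|^{\beta'}.
$$

Since $\beta'<j$, iteration proves the bound for order $j$. Thus it holds for order three, and Lemma 1 gives (12). □

**Proof of Theorem 2** (i) Put $\beta=\min(p,2)$. Consider a perturbation of small height $\delta$, supported on an interval of length $h$. By Lemma 3, (6) and independence of the clusters, the squared Hellinger distance between the two laws of the sample is at most

$$
Cnh\delta^\beta. \tag{13}
$$

For $\nu_1$, use a constant perturbation with $\delta=cn^{-1/\beta}$. For $\nu_2$, use a smooth bump at $u_0$ with $h=n^{-1/(s\beta+1)}$ and $\delta=ch^s$. In both cases (13) is small when $c$ is small. The two-point argument gives the first two columns.

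For $p\ge3$, the bound on $\nu_3$ follows from the proof of Theorem 1 and Lemma 4, with $\beta=2+1/(2s)$.

For $p\le2$, take $B=K^2\asymp n^{1/(ps+1)}$ with $K$ an integer, and $\delta=cB^{-s}$. Split $\{1,\dots,B\}$ into $K$ groups of size $K$. Form a random set $\omega$ by choosing one index uniformly from each group, independently. The perturbation $\delta\sum_{w\in\omega}\phi_w$ lies in $\mathcal H$, at distance $\delta B^{-1/4}\|\phi\|_2$ from $\mathcal H_0$.

Let $L_{i,\omega}$ be the likelihood ratio of cluster $i$, and let $\omega'$ be an independent copy of $\omega$. The product $(L_{i,\omega}-1)(L_{i,\omega'}-1)$ vanishes unless the times of the cluster meet the supports of both perturbations. This event has probability at most $C(|\omega\cap\omega'|/B+K^{-2})$. Lemma 3 with $J=1$, the Cauchy–Schwarz inequality and (6) give

$$
E_0L_{i,\omega}L_{i,\omega'}\le1+C\delta^p(|\omega\cap\omega'|+1)/B.
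$$

Hence the mixture satisfies

$$
1+\chi^2\le E\exp\{Cc^p(|\omega\cap\omega'|+1)\}.
$$

The overlap is binomial with parameters $K$ and $1/K$. So the right side tends to one as $c\to0$, uniformly in $n$. Therefore $\nu_3\le(s+1/4)/(ps+1)$, as claimed.

(ii) Lemmas 5 and 6 give every entry except $\nu_3$ for $p\le2$. For these we use test (b). Its frequency satisfies $t_l\asymp1/\eta$ and $t_l^p\le nh$. Apply Lemma 6, and apply (10) to the interval $[0,1]$. With probability tending to one,

$$
\|\hat\alpha-\alpha\|_\infty\le\eta,\qquad\sup_{b\in\mathcal H_0}|T_l(b,[0,1])-\bar T_l(b,[0,1])|\le\Lambda^Ah^{1/2}.
$$

On this event, the test accepts every constant $\alpha$, with $b=\alpha$. Conversely, suppose it accepts with some $b$. Then $\|\alpha-b\|_\infty\le2\eta$, so the argument of the cosine in $\bar T_l$ lies in $[-1,1]$. By (9),

$$
c\,t_l^2\|\alpha-b\|_2^2\le\bar T_l(b,[0,1])\le2\Lambda^Ah^{1/2}.
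$$

Acceptance therefore implies $\|\alpha-b\|_2\le h^{s+1/4}\Lambda^C$, where $h\asymp n^{-1/(ps+1)}$. □

**Proof of Theorem 3** (i) Let $0<\beta\le2$ with $\beta<\gamma$. Since $\|\Delta_v\psi_{\mathbf x}\|_2^2\le C|v|^\beta I_\beta(\mathbf x)$, the proof of Theorem 1 gives (13) for this $\beta$. The bounds on $\nu_1$ and $\nu_2$ follow as before, on letting $\beta\uparrow\bar\gamma$.

A single bump with mean zero, width $h=n^{-1/(s\beta+1)}$ and height $ch^s$ is at distance of order $h^{s+1/2}$ from $\mathcal H_0$. This gives the bound on $\nu_3$ for $\gamma\le2$. For $\gamma>2$, use Lemma 4 and let $\beta\uparrow\min(\gamma,3)$.

(ii) By Lemmas 5 and 6, it remains to analyse test (c). Under the null it accepts almost surely, because $|X_i^TW_i|\le p$.

*A shift reaches a gap.* For $n^{-2/\gamma}\le|x|\le C$, we claim that

$$
P\{\operatorname{dist}(\epsilon+x,\mathcal C)\ge c|x|\Lambda^{-2}\}\ge c\Lambda^{-4}. \tag{14}
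$$

If $|x|>1/2$, use the event $D_1=15$ when $x>0$, and $D_1=1$ when $x<0$.

Otherwise choose $l\ge1$ with $1/2<\lambda_l|x|\le N_l/2$. Then $l\le C\Lambda$. Modulo $N_l$, the variable $\lambda_l\epsilon^0$ lies in $[1,N_l]$. Any subinterval of length $1/4$ contains two adjacent cells of the next digit, at least one of which is allowed. So it has probability at least $1/(N_lN_{l+1})$.

One such subinterval is carried into $[1/4,3/4]$, modulo $N_l$, by the shift $z=\lambda_lx$. It is $N_l+[1/4-z,\,1/2-z]$ if $z>0$, and $[1/2-z,\,3/4-z]$ if $z<0$. On this event the distance in (14) is at least $1/(4\lambda_l)\ge|x|/(2N_l)$. This proves the claim.

*Power.* Fix $b\in\mathcal H_0$, and put $x_i=R_i^T\{\alpha(U_i)-b\}$. Then

$$
G_i(b)\ge\operatorname{dist}(\epsilon_{i,p+1}+x_i,\mathcal C)-2p\,\ell(V_i).
$$

The variables $x_i$, $\epsilon_{i,p+1}$, $V_i$ and the event $\mathcal D_i$ are independent. Also $E|R_i^Tw|^\gamma\ge c|w|^\gamma$ for all $w$, by compactness of the unit sphere. Apply (4) and (14) on $\{|x_i|\ge n^{-2/\gamma}\}$ to obtain

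$$
P\{\mathcal D_i,\ G_i(b)\ge n^{-3/\gamma}\}\ge\Lambda^{-C}\Big(c\int|\alpha-b|^\gamma-n^{-2}\Big).
$$

The functions $G_i$ are uniformly Lipschitz. A union bound over an $n^{-4/\gamma}$-net of $\mathcal H_0$ shows that the test rejects with probability tending to one, uniformly, provided that

$$
\inf_{b\in\mathcal H_0}\int|\alpha-b|^\gamma\ge\Lambda^{C}/n \tag{15}
$$

for a sufficiently large $C$.

*Conversion to $L^2$ distance.* Put $D=\int|\alpha-b|^\gamma$. If $\gamma\ge2$, then $D\ge\|\alpha-b\|_2^\gamma$, so (15) gives $\nu_3\ge1/\gamma$.

If $\gamma<2$, put $d=\|\alpha-b\|_\infty$. Take an interval of length $cd^{1/s}$ containing a point where this maximum is attained. For small $c$, the Taylor polynomial at that point approximates $\alpha-b$ within $d/4$. By Markov's inequality for polynomials, it has norm at least $d/2$ on a fixed fraction of the interval. Hence $D\ge cd^{\gamma+1/s}$, and

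$$
\|\alpha-b\|_2^2\le d^{2-\gamma}D\le CD^{(2s+1)/(s\gamma+1)}.
$$

With (15), this gives $\nu_3\ge(2s+1)/(2s\gamma+2)$. □

**Proof of Theorem 4** Compute $\tilde\alpha$ from half of the clusters, and let $m'$ be the number remaining. Take the largest $l$ with $t_l\le n^{1/10}$, and put $\Gamma_l=E(R_iR_i^T\mid E_{il})$. Summing over the remaining clusters, define

$$
\hat b=\int\tilde\alpha+\frac{\Gamma_l^{-1}}{m'P(E_{1l})\,t_l}\sum_i1\{E_{il}\}\,R_i\operatorname{Im}\big\{\zeta_{il}e^{-\mathrm it_lR_i^T\tilde\alpha(U_i)}\big\}.
$$

Given $\tilde\alpha$, $R_i$, $U_i$ and $E_{il}$, the imaginary part has mean $\sin\{t_lR_i^T(\alpha-\tilde\alpha)(U_i)\}$. Since $|\sin x-x|\le x^2/2$, Lemma 5 gives

$$
\Big|E(\hat b\mid\tilde\alpha)-\int\alpha\Big|\le Ct_l\|\tilde\alpha-\alpha\|_2^2=O_P(n^{-17/30}).
$$

By (9), the conditional variance is at most $\Lambda^Ct_l^{\gamma-2}/n=n^{-1-(2-\gamma)/10+o(1)}$. As $\gamma<2$, both the bias and the standard deviation are smaller than $n^{-1/2}$ by a power of $n$. □
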